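# A square-root law for the control energy of large, randomly rewired temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching among snapshots can lower the energy needed to control a network by orders of magnitude, but the known scaling laws keep the network size fixed. Here we determine how much of this advantage survives in a large network with $N$ nodes, $p$ driver nodes and snapshot duration $h$, where $p/N\ll h\ll N/p$, each by a power of $N$. We consider Laplacian dynamics that are stable on average. The snapshots are independent sparse random graphs with exchangeable nodes, subpolynomial degrees, uniform link weights, and a fraction $\theta>0$ of the nodes in large components. For sufficiently long horizons, we prove that the energy along the $k$th easiest direction obeys

$$\log E_k\simeq 2\sqrt{\frac{h\,\mathcal D_k}{\theta p}\,\log\frac{N}{ph}},$$

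with an error negligible against the value at $k=N$. Here $-\mathcal D_k$ is the sum of the $k$ largest Lyapunov exponents. For fixed $h$ and $p$ the worst-case energy is thus $\exp\Theta(\sqrt{N\log N})$, whereas the aggregated static network needs at least $\exp(N^{1-o(1)})$. We also prove that no sequence of snapshots with subpolynomial norms and the same mean trace, even a directed or designed one, improves on the worst-case value for $\theta=1$, in root mean square over final times.

## I. Introduction

Whether a network can be steered in practice depends on the cost of steering it. Structural methods tell us which nodes must receive inputs [1], yet the energy of those inputs can be enormous [2]. For stable static networks with $N$ nodes and $p$ driver nodes, Yan *et al.* predicted that the worst-case energy grows exponentially with $N/p$ [3], and barriers of this kind have been proved in several settings [4–6]. The authors of Ref. [3] left the energy of time-varying systems as an open problem.

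Many real networks do vary in time, and this changes their controllability [7]. Li *et al.* found that a temporal network can be far cheaper to control than its static aggregate [8]. They then studied how the energy depends on the snapshot duration $h$, concluding that the first and last snapshots largely set its behavior [9]. Their laws describe small and large $h$ for a fixed number of nodes and snapshots, and those for the worst-case energy were obtained from numerical calculations. It has remained unclear whether temporality removes the exponential barrier in a large network, and how large its advantage can possibly be.

Here we answer both questions for networks that are stable on average, over a wide range of $h$. We first prove an energy bound for every temporal network. We then find the entire energy spectrum of sparse, randomly rewired Laplacian networks, including the leading constant, and show that connected random snapshots attain the bound. Temporality does not remove the barrier, but it replaces the exponent by roughly its square root. We know of no earlier asymptotic formula in $N$ for this problem.

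## II. Control Energy

Following Refs. [8, 9], let snapshots $A_1,A_2,\dots$ act in turn, each for a time $h$, so that

$$\dot x(t)=A_mx(t)+Bu(t),\qquad (m-1)h\le t<mh, \tag{1}$$

with $x\in\mathbb R^N$ and $u\in\mathbb R^p$. The controller knows the sequence but cannot alter it. The least energy $\frac12\int|u|^2dt$ that takes the origin to $x_{\rm f}$ in $M$ snapshots is $\frac12x_{\rm f}^TW_M^{-1}x_{\rm f}$. The effective Gramian $W_M$ is determined by $W_0=0$ and

$$W_m=e^{hA_m}(W_{m-1}+X_m)e^{hA_m^T},\qquad X_m=\int_0^he^{-sA_m}BB^Te^{-sA_m^T}ds. \tag{2}$$

If $\eta_1\ge\dots\ge\eta_N$ are its eigenvalues, then $E_k=1/(2\eta_k)$ is the energy along the $k$th easiest direction. The worst case is $\overline E=E_N$.

Our asymptotic results concern $N\to\infty$. Both $p$ and $h$ may depend on $N$, provided that for some fixed $\epsilon>0$

$$N^{\epsilon}\,\frac pN\le h\le N^{-\epsilon}\,\frac Np . \tag{3}$$

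This includes any fixed $h$ and $p$. We write

$$\Lambda=\log\frac N{ph},\qquad L=\sqrt{\frac{Nh\Lambda}{p}},\qquad \log_+x=\max(0,\log x).$$

## III. A Bound on the Optimal Control Energy of Every Temporal Network

Let $\overline E_m$ be the worst-case energy after $m$ snapshots. Once finite, it stays finite. Suppose that it is finite from $m_0$ on, and define

$$\mathcal E=\limsup_{M\to\infty}\Big[\frac1M\sum_{m=m_0}^M\big(\log_+2\overline E_m\big)^2\Big]^{1/2},\qquad \mathcal D=\limsup_{M\to\infty}\Big[-\frac1M\sum_{m=1}^M\operatorname{tr}A_m\Big].$$

**Theorem 1.** *Let $A_1,A_2,\dots$ be any real matrices with $\|A_m\|\le a$, where $a\ge1$. Suppose that $\|B\|\le1$ and $\mathcal D>0$. Then for every $h>0$ and $\zeta>1$,*

$$\mathcal E\ge\sqrt{\frac{8h\mathcal D\log\zeta}{p}}-\xi,\qquad \xi=2\zeta ah+2\log\zeta+\log_+h+2 . \tag{4}$$

The proof is in SI Sec. A. Under (3), and for $a=N^{o(1)}$, the choice

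$$\zeta=\frac{L}{ah\log N}\quad\text{gives}\quad\log\zeta=\big(\tfrac12+o(1)\big)\Lambda,\qquad \xi=o(L). \tag{5}$$

Hence, whenever $\mathcal D$ is at least of order $N$,

$$\mathcal E\ge(2-o(1))\sqrt{\frac{h\mathcal D}{p}\log\frac N{ph}} . \tag{6}$$

A static network is a temporal network for every $h$, and its energy does not increase with the horizon. Taking $\zeta=e$ and $h=\mathcal D/(2e^2a^2p)$ in (4) therefore yields an exponential barrier of the familiar kind, valid at all horizons:

$$\log_+2\overline E_{\rm static}\ge\frac{\mathcal D}{eap}-\log N-4 . \tag{7}$$

## IV. The Scaling Behavior of the Energy Spectrum

We now turn to Laplacian snapshots with self-loops, as in Ref. [9]:

$$A_m=\lambda^{(m)}I-\Delta_m,\qquad \Delta_m=\sum_{\{i,j\}\in G_m}w^{(m)}_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad B=[\mathbf e_1,\dots,\mathbf e_p].$$

The shifts, graphs and weights are mutually independent and satisfy the following conditions, for some $2\le K=N^{o(1)}$.

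* **(H1)** The shifts $\lambda^{(m)}$ are i.i.d., with a fixed bounded law of mean $\bar\lambda<0$. The weights are i.i.d. and uniform on $(0,1)$.
* **(H2)** The graphs $G_m$ are i.i.d., and their law is invariant under relabeling of the nodes. The expected degree $\bar k$ is bounded, and all degrees are at most $K$.
* **(H3)** Every component of $G_m$ is either *small* (at most $K$ nodes) or *large* (at least $N/K$ nodes). The probability that a given node lies in a large component tends to $\theta>0$.

Individual snapshots may be unstable or uncontrollable. Independent random relabelings of any connected graph of bounded degree are an example, with $\theta=1$.

Let $\chi_1\ge\dots\ge\chi_N$ be the Lyapunov exponents of the uncontrolled system, and put

$$\mathcal D_k=-\sum_{i\le k}\chi_i=-\lim_{M\to\infty}\frac{\mathbb E\log\|\wedge^k(e^{hA_M}\cdots e^{hA_1})\|}{Mh},\qquad \ell_k^*=2\sqrt{\frac{h\mathcal D_k}{\theta p}\log\frac N{ph}} .$$

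Thus $\mathcal D_k$ is the rate at which $k$-dimensional volumes shrink. In particular $\mathcal D_N=-\mathbb E\operatorname{tr}A_m=N(|\bar\lambda|+\bar k/2)$, so $\ell_N^*$ is of order $L$.

**Theorem 2.** *Assume (3) and (H1)–(H3), and let $Mh\ge\ell_N^*/|\bar\lambda|$. Then, with probability $1-N^{-\omega(1)}$,*

$$\max_{1\le k\le N}\big|\log E_k-\ell_k^*\big|=o(\ell_N^*). \tag{8}$$

*Moreover, for every large $N$, almost surely $\mathcal E\le(1+o(1))\ell_N^*$. Hence the constant $2$ in (6) is sharp, and it is attained whenever $\theta=1$.*

The proof occupies SI Secs. B–F. At $k=N$ the individual Lyapunov exponents drop out, and the law becomes explicit.

**Corollary.** *Assume (3) and (H1), and let the $G_m$ be independent Erdős–Rényi graphs with link probability $\bar k/N$, for fixed $\bar k>1$. Let $\theta>0$ solve $\theta=1-e^{-\bar k\theta}$. For horizons as in Theorem 2, with probability tending to one,*

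$$\log\overline E=(2+o(1))\sqrt{\frac{(|\bar\lambda|+\bar k/2)\,hN}{\theta p}\,\log\frac N{ph}} . \tag{9}$$

In the setting of Theorem 2, the aggregate $M^{-1}\sum_mA_m$ has norm $N^{o(1)}$ and, with probability tending to one, trace at most $\bar\lambda N/2$. By (7), it needs $\log\overline E\ge N^{1-o(1)}/p$. This exceeds $\ell_N^*$ by a power of $N$. Table I collects the results.

**Table I.** Worst-case energy for matrices of norm $N^{o(1)}$ and mean trace $-\mathcal D$, with $\mathcal D$ of order $N$, in the range (3).

| Network | $\log\overline E$ | Sense |
|---|---|---|
| Any static network | $\ge N^{1-o(1)}/p$ | every horizon |
| Any temporal network | $\ge(2-o(1))\sqrt{h\mathcal D\Lambda/p}$ | root mean square over final times |
| Random rewiring, (H1)–(H3) | $(2+o(1))\sqrt{h\mathcal D\Lambda/(\theta p)}$ | high probability, long horizons |

## V. Contraction and Capacity Determine the Scaling Behavior

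The following picture explains the law, and the SI makes it rigorous. During one snapshot, a driver in a large component acts through the vectors $\mathbf e_i,A\mathbf e_i,A^2\mathbf e_i,\dots$. The $j$th of these enters with amplitude about $h^j/j!$, so its energy is about $e^{j\Lambda}$ for the relevant values of $j$. With an energy budget $e^\ell$, the $\theta p$ effective drivers therefore increase the logarithm of the Gramian volume by

$$\theta p\sum_{j\ge0}\max(0,\ell-j\Lambda)\simeq\frac{\theta p\,\ell^2}{2\Lambda}.$$

We call this the *capacity* of a snapshot. In the same time, the free dynamics lowers the log-volume of the $k$ easiest directions by $2h\mathcal D_k$. Equating gain and loss gives $\ell=\ell_k^*$.

Comparing a change of volume with a capacity is the idea behind the data-rate theorems of feedback control [10], and Theorem 1 adapts it. The main work in Theorem 2 is to show that no capacity is wasted, although the snapshots are sparse and the subspaces involved depend on the whole past. For this we continue the link weights to complex values, at which a snapshot simply swaps pairs of nodes.

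This regime differs from the large-$h$ regime of Ref. [9]. Since (8) holds with probability tending to one, it survives conditioning on the sign of the last shift $\lambda^{(M)}$. The stability of the last snapshot is thus irrelevant at leading order. Instead, the number of snapshots that matter is of order $L/h$. A horizon $\ell_N^*/|\bar\lambda|$ suffices, whereas a horizon below $L^2/(2\ell_N^*)$ forces $\log\overline E\ge(2-o(1))\ell_N^*$ (SI Sec. G).

## VI. Discussion

For networks satisfying (H1)–(H3), the leading worst-case cost depends on the topology through just two numbers: the mean degree and the fraction of nodes in large components. Paths, trees and expanders with the same mean degree are equally good once they are randomly rewired. In the root-mean-square sense of Theorem 1, designing the snapshots cannot improve on them either. Apart from logarithms, halving $h$ is worth as much as doubling the number of drivers.

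The results have limits. They are asymptotic, and the approach to the limit may be slow. Theorem 1 concerns an average over final times, and does not exclude a design tailored to a single final time. Theorem 2 does not cover correlated snapshots, a fixed backbone, degrees that grow as a power of $N$, or $\bar\lambda\ge0$. In the last case we expect the same law with only the negative Lyapunov exponents retained, but we have not proved this.

---

# Supplementary Information

## A. Levels, volumes and the proof of Theorem 1

Let $X$ be positive semidefinite, of size at most $N$, with eigenvalues $\eta_1(X)\ge\eta_2(X)\ge\cdots$. We call $\ell_i(X)=-\log\eta_i(X)$ its *levels*, and put

$$S_X(k)=\sum_{i\le k}\ell_i(X)=-\log\|\wedge^kX\|,\qquad n_X(\ell)=\#\{i:\ell_i(X)\le\ell\},\qquad \mathcal C_X(\ell)=\log\det(I+e^\ell X).$$

The capacity $\mathcal C_X$ is increasing and convex in $\ell$. Its derivative is $\operatorname{tr}Z_X$, where $Z_X=e^\ell X(I+e^\ell X)^{-1}$. If $\|\Phi^{\pm1}\|\le e^s$, then replacing $X$ by $\Phi X\Phi^T$ moves each level by at most $2s$. We use three further facts:

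$$0\le\mathcal C_X(\ell)-\max_k\,[k\ell-S_X(k)]\le N,\quad\text{the maximum being at }k=n_X(\ell); \tag{S1}$$

$$S_{X+Y}(k)\ge\min_{0\le j\le k}[S_X(j)+S_Y(k-j)]-2N; \tag{S2}$$

$$0\le\mathcal C_X(\ell)+\mathcal C_Y(\ell)-\mathcal C_{X+Y}(\ell)\le\big[1+\log(1+e^\ell\|Y\|)\big]\operatorname{tr}(Z_XZ_Y). \tag{S3}$$

The first follows from $0\le\log(1+e^y)-\max(0,y)\le1$.

For the second, write $X+Y=JJ^T$, where the columns of $J$ are the eigenvectors of $X$ and $Y$ scaled by the square roots of their eigenvalues. Then $\|\wedge^k(X+Y)\|$ is at most the sum of the principal $k\times k$ minors of $J^TJ$. There are at most $4^N$ of these, and Hadamard's inequality bounds each one.

For the third, the middle expression equals $-\log\det(I-Z_XZ_Y)$. The eigenvalues $x$ of $Z_XZ_Y$ are nonnegative and satisfy $1-x\ge(1+e^\ell\|Y\|)^{-1}$. It remains to use $-\log(1-x)\le x[1-\log(1-x)]$.

**Lemma 1.** *Let $X$ be a one-snapshot Gramian as in (2), with $\|A\|\le a$ and $\|B\|\le1$. For $\zeta>1$, $j\ge0$ and $\ell\ge0$,*

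$$\eta_{pj+1}(X)\le he^{2\zeta ah}\zeta^{-2j},\qquad \mathcal C_X(\ell)\le\frac{p(\ell+\xi)^2}{4\log\zeta}.$$

*Proof.* We have $X=\mathcal T\mathcal T^*$, where $\mathcal Tu=\int_0^he^{-sA}Bu(s)\,ds$. Keeping only the first $j$ Taylor terms of $e^{-sA}$ gives an operator of rank at most $pj$. Its distance from $\mathcal T$ is at most

$$\sqrt h\sum_{i\ge j}\frac{(ah)^i}{i!}\le\sqrt h\,e^{\zeta ah}\zeta^{-j}. \tag{S4}$$

This proves the first bound. Now put $y=\ell+\log_+h+2\zeta ah$ and $\gamma=2\log\zeta$. Then

$$\frac{\mathcal C_X(\ell)}p\le\sum_{j\ge0}\log(1+e^{y-j\gamma})\le\frac1\gamma\int_{-\infty}^{y+\gamma}\log(1+e^s)\,ds\le\frac{(y+\gamma)^2+\pi^2/3}{2\gamma},$$

which gives the second. ∎

*Proof of Theorem 1.* Let $z_m=\log_+2\overline E_m$, so that $W_m\ge e^{-z_m}I$. For $m>m_0$, Eq. (2) and Lemma 1 give

$$\log\frac{\det W_m}{\det W_{m-1}}=2h\operatorname{tr}A_m+\log\det(I+W_{m-1}^{-1}X_m)\le2h\operatorname{tr}A_m+\frac{p(z_{m-1}+\xi)^2}{4\log\zeta}.$$

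We may assume $\mathcal E<\infty$. Then $z_M=O(\sqrt M)$, so $\log\det W_M\ge-Nz_M=-o(M)$. Sum over $m$, divide by $M$ and apply Minkowski's inequality. This gives $2h\mathcal D\le p(\mathcal E+\xi)^2/(4\log\zeta)$, which is (4). ∎

## B. The mean capacity of a random snapshot

From now on we assume (3) and (H1)–(H3), and take $N$ large. We write $x\lesssim y$ for $x\le N^{o(1)}y$. "With overwhelming probability" (w.o.p.) means with probability $1-N^{-\omega(1)}$. Both notions are uniform in all parameters, so union bounds over polynomially many events are harmless. The letters $c,C$ denote positive constants independent of $N$.

Put $a=2K+\max|\lambda^{(m)}|\lesssim1$, which bounds $\|A_m\|$. With $h_+=\max(1,h)$ and $R=N^{\epsilon/8}$, condition (3) gives

$$L\ge R^4h_+,\qquad pL^2=Nh\Lambda,\qquad \epsilon\log N\le\Lambda\le2\log N. \tag{S5}$$

Lemma 1 with $\zeta=e$ gives

$$\mathcal C_X(\ell)\lesssim p(\ell+h_+)^2\qquad(\ell\ge0). \tag{S6}$$

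Every snapshot is symmetric and preserves the subspace $\mathbb H$ of vectors with zero sum. Unless stated otherwise, Gramians and transition matrices are compressed to $\mathbb H$, where they still obey (2). Define $\psi(\ell)=\mathbb E\,\mathcal C_{X_1}(\ell)$.

**Lemma 2.** *For each fixed $C_0$, uniformly in $0\le\ell\le C_0L$,*

$$\psi(\ell)=\frac{\theta p\,\ell^2}{2\Lambda}+o(Nh).$$

*Proof.* By interlacing, compression changes the capacity by at most $\log(1+e^\ell\|X\|)=O(L)=o(Nh)$. We may therefore work on $\mathbb R^N$. Take $\zeta$ as in (5).

*Upper bound.* By (S3), the capacity is at most the sum of the capacities of the individual drivers. By Lemma 1, each contributes at most $\ell^2/(2\Lambda)+o(L^2/\Lambda)$. A driver in a small component has a Gramian of rank at most $K$, so it contributes only $O(KL)=o(L^2/\Lambda)$. Taking expectations gives the bound.

*Lower bound.* By monotonicity it suffices to treat $\ell=xL$ for fixed $x>0$. Put $j=\lfloor\ell/\Lambda\rfloor$, so that $pj=O(N/R^4)$.

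Cut a spanning tree of each large component into subtrees with between $j$ and $(K+1)j$ nodes. To do this, root the tree and repeatedly remove a minimal descendant subtree with at least $j$ nodes. Then merge the remainder with an adjacent piece.

Call a driver *active* if it lies in a piece containing no other driver. By (H2), we may cut first and then relabel the nodes uniformly at random. The number $q$ of active drivers therefore has mean at least $p(\theta-o(1))$. Condition on the graph, the pieces and the shift, and let $B'$ consist of the active columns of $B$.

We claim that the Krylov matrix $[B',\Delta B',\dots,\Delta^{j-1}B']$ has rank $qj$ for some weights. Set all weights outside the pieces to zero. It then suffices to show that every rooted tree has positive weights for which the Laplacian has simple eigenvalues and no eigenvector vanishing at the root. This is known [11], and follows by induction. Attach a leaf $v$ to such a tree $T$ with a small weight. The nonzero eigenvalues keep their properties by continuity. The double zero eigenvalue splits in two, with one eigenvector equal to $\mathbf 1$ and the other close to a multiple of $\mathbf 1_T-|T|\mathbf e_v$. Neither vanishes at the root.

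Some $qj\times qj$ minor $P(w)$ of the Krylov matrix is thus a nonzero integer polynomial of degree at most $qj^2$. Column operations show that replacing $\Delta$ by $A$ changes at most its sign. For $w$ uniform on $(0,1)$ and any $z\in\mathbb C$, we have $\mathbb E\log|w-z|\ge-2$. As in the theory of Mahler's measure [12], factor $P$ in one variable, pass to its leading coefficient, and repeat. This ends at a nonzero integer, so

$$\mathbb E\log|P(w)|\ge-2qj^2. \tag{S7}$$

Let $\mathcal T$ be the operator in Lemma 1 for $B'$, and let $\mathcal T'$ retain its first $2j$ Taylor terms. By (S4) and (5), $\|\mathcal T-\mathcal T'\|^2\le e^{-\ell}$. The singular values therefore satisfy $1+e^\ell s_i(\mathcal T)^2\ge\frac12e^\ell s_i(\mathcal T')^2$.

Expansion in Legendre polynomials shows that $\int_0^1(\sum_{i<2j}y_is^i)^2ds\ge e^{-Cj}\sum_iy_i^2$. Since $i!\le j^i$ for $i<j$, it follows that

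$$\mathcal T'\mathcal T'^*\ge he^{-Cj}\sum_{i<j}(h/j)^{2i}A^iB'B'^TA^i .$$

We have $0\le\log(j/h)\le\Lambda/2$ and $\log h\ge-j$. By the Cauchy–Binet formula, the product of the $qj$ largest eigenvalues of the right side is at least $P(w)^2\exp(-qj^2\Lambda/2-Cqj^2)$. Using $X\ge\mathcal T\mathcal T^*$ and (S7), the conditional mean of $\mathcal C_X(\ell)$ is at least

$$q\,(j\ell-j^2\Lambda/2-Cj^2)=(1-o(1))\,\frac{q\,\ell^2}{2\Lambda}.$$

Averaging over $q$ completes the proof. ∎

## C. The capacities of successive snapshots add

Let $V$ be the Gramian of $t$ consecutive snapshots, with $th\le L$. By (S3) and (S6), $\mathcal C_V(\ell)\le\sum_m\mathcal C_{X_m}(\ell+2ath)\lesssim tpL^2$ whenever $0\le\ell\lesssim L$. Both $\mathcal C_V'(\ell)$ and $n_V(\ell)$ are at most $\mathcal C_V(\ell+L)/L$. Hence, for these $\ell$,

$$\mathcal C_V'(\ell),\ n_V(\ell)\lesssim tpL\lesssim Nth/L. \tag{S8}$$

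In the same way, $\operatorname{tr}Z_{X_m}\lesssim pL$.

**Lemma 3.** *For each fixed $C_0$, w.o.p., for all $0\le\ell\le C_0L$,*

$$|\mathcal C_V(\ell)-t\psi(\ell)|\lesssim Nth\Big(\frac{1+th}{L}+\frac1{\sqrt t}\Big).$$

*Proof.* Fix $\ell$, and let $V_m$ be the Gramian of the first $m$ snapshots. Conjugation by $e^{hA_m}$ moves levels by at most $2ah$. So (S3) and (S8) give

$$|\mathcal C_{V_m}-\mathcal C_{V_{m-1}}-\mathcal C_{X_m}|\lesssim htpL+L\operatorname{tr}(Z_{V_{m-1}}Z_{X_m}).$$

The matrix $\mathbb EZ_{X_m}$ commutes with all permutations of the non-driver nodes. Under these permutations, $\mathbb H$ splits into an irreducible subspace of dimension $N-p-1$ and a fixed subspace of dimension $p$. Let $\Pi$ project onto the latter. Schur's lemma gives

$$\mathbb EZ_{X_m}\le\Pi+\frac{\mathbb E\operatorname{tr}Z_{X_m}}{N-p-1}\,I .$$

Given the past, $\operatorname{tr}(Z_{V_{m-1}}Z_{X_m})$ therefore has mean $\lesssim p+(tpL)(pL)/N\lesssim p(1+th)$. It is always $\lesssim pL$.

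Thus each increment $\mathcal C_{V_m}-\mathcal C_{V_{m-1}}$ has absolute value $\lesssim pL^2\lesssim Nh$, and its conditional mean differs from $\psi(\ell)$ by $\lesssim pL(1+th)$. Azuma's inequality proves the claim for this $\ell$. Take a union bound over integers $\ell$, and interpolate using (S8). ∎

## D. A few snapshots put subspaces in general position

Put $\rho=2\lceil K^2\log^2N\rceil$. We first show that $\rho$ snapshots can route any permutation by matchings, in the sense of Ref. [13]. Random switching networks are known to mix rapidly [14]. We prove the version we need by the Fourier method of Ref. [15].

We use Roichman's bound [16]. There are absolute constants $b>0$ and $q_0<1$ such that, for $N>4$, the irreducible representation of $S_N$ with Young diagram $\alpha$ and dimension $d_\alpha$ has character satisfying

$$\frac{|\operatorname{tr}_\alpha\sigma|}{d_\alpha}\le\max\Big(\frac{\operatorname{rows}(\alpha)}N,\frac{\operatorname{columns}(\alpha)}N,q_0\Big)^{b\,|\operatorname{supp}\sigma|}.$$

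**Lemma 4.** *W.o.p., every permutation of the nodes can be written as $\sigma_\rho\cdots\sigma_1$, where $\sigma_m$ is a product of disjoint transpositions along links of $G_m$.*

*Proof.* With probability at least $\theta/3$, a snapshot has at least $\theta N/2$ nodes in large components. It then contains a matching with $\kappa=\lfloor\theta N/(8K)\rfloor$ links. W.o.p., at least $\nu=\lceil\theta K^2\log^2N/4\rceil$ of the first $\rho/2$ snapshots contain such a matching. Choose one uniformly in each of the first $\nu$ of them. By (H2), these are independent uniform $\kappa$-matchings of the complete graph.

Swap along each chosen link independently with probability $1/2$. Let $\mu$ be the law of the resulting permutation, given the matchings. In the representation $\alpha$, its Fourier transform is a product of $\nu$ independent orthogonal projections. Each has mean $q_\alpha I$, where $q_\alpha$ is the mean normalized character of the swaps in one matching. The expected squared Hilbert–Schmidt norm of the product is therefore $d_\alpha q_\alpha^\nu$. Plancherel's formula gives

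$$\mathbb E\Big[N!\sum_\sigma\big(\mu(\sigma)-1/N!\big)^2\Big]=\sum_{\alpha\ne(N)}d_\alpha^2q_\alpha^\nu . \tag{S9}$$

By Young's rule, $q_\alpha=0$ if $\alpha$ has more than $N-\kappa$ rows. Otherwise, let its first row have length $N-s$. The maximum in Roichman's bound is then at most $1-cs/(KN)$, and so

$$q_\alpha\le\Big[\frac{1+(1-cs/(KN))^{2b}}2\Big]^\kappa\le e^{-c's/K^2}.$$

The sum of $d_\alpha^2$ over diagrams with first row $N-s$ is at most $\binom Ns^2s!\le N^{2s}$. Hence (S9) is $N^{-\omega(1)}$.

The quantity in brackets in (S9) is at least the fraction of permutations outside the support of $\mu$. So, w.o.p., the first $\rho/2$ snapshots realize more than half of $S_N$, and so do the last $\rho/2$. The product of two such subsets is the whole group. ∎

Next we use Cartan's minimum modulus estimate [17, Ch. I, Theorem 11]. Let $\varphi$ be holomorphic on $|z|\le2e\varrho$, with $\varphi(0)=1$, and let $0<\eta\le1$. Then on $|z|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$,

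$$\log|\varphi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|\le2e\varrho}|\varphi| . \tag{S10}$$

**Lemma 5.** *Let $Q$ be the transition matrix of $\rho$ snapshots on $\mathbb R^N$. There is a number $\beta$, with $\max(1,a\rho h)\le\beta\lesssim h_+$, that has the following property. Let $U,U'$ be fixed $N\times k$ matrices with orthonormal columns, and suppose that $|\det(U^T\sigma U')|\ge N^{-k}$ for some permutation matrix $\sigma$. Then, w.o.p.,*

$$|\det(U^TQ^{\pm1}U')|\ge e^{-k\beta}.$$

*The hypothesis always holds when the columns of $U$ and $U'$ lie in $\mathbb H$.*

*Proof.* The representation $\wedge^k\mathbb H$ of $S_N$ is absolutely irreducible. By Schur orthogonality, $\det(U^T\sigma U')^2$ has mean $\binom{N-1}k^{-1}$ over $\sigma$. This proves the last sentence.

Condition on graphs satisfying Lemma 4. The shifts multiply the determinant by a factor between $e^{-ka\rho h}$ and $e^{ka\rho h}$, so we may set them to zero. The determinant is then an entire function $\phi(w)$ of the $d\le\rho KN$ link weights, and

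$$\log|\phi(w)|\le2K\rho hk\,\|w\|_\infty\qquad(w\in\mathbb C^d). \tag{S11}$$

For $v=\mathbf e_i-\mathbf e_j$ we have $e^{-hzvv^T}=I+\frac12(e^{-2hz}-1)vv^T$. At $z_*=\mathrm i\pi/(2h)$, this is the transposition of $i$ and $j$. By Lemma 4, there is therefore a vector $y\in\{0,1\}^d$ with $|\phi(z_*y)|\ge N^{-k}$.

Apply (S10) to $z\mapsto\phi((z_*+z)y)/\phi(z_*y)$, with $\varrho=1+|z_*|$ and $\eta=1/(16\varrho)$. By (S11), the logarithm of the maximum is $\lesssim kh_+$. The excluded discs cover at most half of the segment on which $z_*+z\in[0,1]$. We obtain a real point $w^0\in[0,1]^d$ with $-\log|\phi(w^0)|\lesssim kh_+$.

Finally we use the ray argument of Ref. [18]. A uniform point of the cube can be written as $w^0+z(w^1-w^0)$, where $w^1$ lies on the boundary and $z\in[0,1]$ is independent of $w^1$, with density $d\,z^{d-1}\le d$. Apply (S10) on each ray, with $\varrho=1$ and $\eta=e^{-\log^2N}$. Outside an event of probability at most $8\eta d$, we get $-\log|\phi(w)|\lesssim kh_+$. ∎

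For a transition matrix $\Phi$ on $\mathbb H$, put $\Gamma_\Phi(k)=-2\log\|\wedge^k\Phi\|$. The constant vector has Lyapunov exponent $\bar\lambda$, and all exponents on $\mathbb H$ are at most $\bar\lambda$. The long-time rate of $\Gamma_\Phi(k)$ is thus $g(k)=-2(\chi_2+\dots+\chi_{k+1})$, and

$$2|\bar\lambda|\le g(k+1)-g(k)\le2a,\qquad g(k)=2\mathcal D_k+O(a),\qquad g(k)=O(N). \tag{S12}$$

**Lemma 6.** *Let $\Phi$ be the transition matrix of $t$ snapshots, where $L/R\le th\le3L/R$. Then, w.o.p., $|\Gamma_\Phi(k)-th\,g(k)|\lesssim Nth/R$ for all $k$.*

*Proof.* Let $\Phi_1$, $Q$ and $\Phi_2$ come from three consecutive runs of snapshots, the middle one of length $\rho$. Apply Lemma 5 to the top $k$ left singular vectors of $\Phi_1$ and the top $k$ right singular vectors of $\Phi_2$. Together with submultiplicativity, this gives, w.o.p.,

$$|\Gamma_{\Phi_2Q\Phi_1}(k)-\Gamma_{\Phi_2}(k)-\Gamma_{\Phi_1}(k)|\le2N\beta. \tag{S13}$$

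If $\Phi_2$ has $n\le N^3$ snapshots, the left side is always at most $4Na(n+\rho)h$, whatever the length of $\Phi_1$. So the expectations satisfy (S13) with $3N\beta$ on the right. Iterating, and letting the total length tend to infinity, we obtain

$$|\mathbb E\Gamma_{\Phi_2}(k)-nh\,g(k)|\le5N\beta .$$

Now split the $t\ge R^3$ snapshots into $\lceil R^2\rceil$ runs of nearly equal length, separated by runs of length $\rho$. Replacing $\Gamma_\Phi$ by the sum over these runs, and their means by the corresponding multiples of $g$, costs $O(R^2N\beta)\lesssim Nth/R$. The summands are independent and have size $\lesssim Nth/R^2$. Hoeffding's inequality finishes the proof. ∎

## E. All but a vanishing fraction of the spectrum

Put $t=\lceil L/(Rh)\rceil$, $\tau=th$ and $\delta=N\tau/\sqrt R$. By (S5), each of $N$, $N\beta$ and $N^{1+o(1)}\tau/R$ is $o(\delta)$.

For $0\le k\le N-1$, define $f(k)$ and $F(k)$ by

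$$\psi(f(k))=h\,g(k)+hN/\sqrt R,\qquad F(k)=f(1)+\dots+f(k).$$

The function $\psi$ is continuous and strictly increasing, and (S6) gives $\psi(0)\lesssim Nh/R^8$. So $f$ is well defined, positive and increasing. Lemma 2 and (S12) give, uniformly in $k$,

$$f(k)=\ell_k^*+o(L). \tag{S14}$$

A *cycle* consists of $\rho$ snapshots with transition matrix $Q$, followed by $t$ snapshots with transition matrix $\Phi$ and Gramian $V$. Write $\hat\Phi=\Phi Q$, and let $\hat V\ge V$ be the Gramian of the whole cycle. A cycle maps $W$ to $W^+=\hat\Phi W\hat\Phi^T+\hat V$. We run $n_0=\lceil R\log^2N\rceil$ cycles, starting from $W=0$.

By Lemmas 3 and 6, w.o.p., in every cycle and for every $k$,

$$\mathcal C_V(f(k))=\tau g(k)+(1+o(1))\delta,\qquad\Gamma_\Phi(k)=\tau g(k)+o(\delta). \tag{S15}$$

The same estimates hold for $\hat V$ and $\hat\Phi$.

### 1. Lower bound on $S_W$

By (S8) and (S15), $\mathcal C_{\hat V}(f(k)+2a\tau)\le\tau g(k)+2\delta$. Using (S1) and (S12), for every $j\le k$ we get

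$$S_{\hat V}(j)\ge jf(k)+2a\tau j-\tau g(k)-2\delta,\qquad \Gamma_{\hat\Phi}(k-j)\ge\tau g(k)-2a\tau j-o(\delta).$$

Since $S_{\hat\Phi W\hat\Phi^T}\ge\Gamma_{\hat\Phi}+S_W$, inequality (S2) gives

$$S_{W^+}(k)\ge\min_{0\le j\le k}[S_W(k-j)+jf(k)]-3\delta .$$

Now $jf(k)\ge F(k)-F(k-j)$. So $\min_k[S_W(k)-F(k)]$, which starts at zero, drops by at most $3\delta$ per cycle. After $n_0$ cycles, $S_W(k)\ge F(k)-3n_0\delta$.

### 2. Upper bound on $S_W$

Fix $k$ and let $j=n_V(f(k))$. By (S8), $j\lesssim N/R$. If $j\ge k$, then $S_{W^+}(k)\le S_V(k)\le kf(k)$.

Suppose instead that $j<k$. Let $U_1\Sigma_1U_1^T\le V$ be the top $j$ spectral part of $V$. Let $U_2\Sigma_2U_2^T\le W$ be the top $k-j$ spectral part of $W$. Then $W^+\ge JJ^T$, where $J=[U_1\Sigma_1^{1/2},\ \Phi QU_2\Sigma_2^{1/2}]$. With $\Pi=I-U_1U_1^T$, it follows that

$$\|\wedge^kW^+\|\ge\det J^TJ=\det\Sigma_1\,\det\Sigma_2\,\det(U_2^TQ^T\Phi^T\Pi\Phi QU_2).$$

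Let $U_3$ contain the top $k-j$ eigenvectors of $\Phi^T\Pi\Phi$. By interlacing, $\eta_i(\Phi^T\Pi\Phi)\ge\eta_{i+j}(\Phi^T\Phi)$. The last determinant is therefore at least

$$e^{\Gamma_\Phi(j)-\Gamma_\Phi(k)}\det(U_3^TQU_2)^2 .$$

The matrices $U_2$ and $U_3$ depend only on snapshots before and after $Q$. So Lemma 5 applies. W.o.p., for all cycles and all $k$,

$$S_{W^+}(k)\le S_W(k-j)+S_V(j)+\Gamma_\Phi(k)-\Gamma_\Phi(j)+2N\beta .$$

Here $-\Gamma_\Phi(j)\le2a\tau j=o(\delta)$. By (S1) and (S15), $S_V(j)\le jf(k)-\tau g(k)-(1-o(1))\delta$. Hence

$$S_{W^+}(k)\le S_W(k-j)+jf(k). \tag{S16}$$

This also covers the first case, if there we replace $j$ by $k$.

We iterate (S16) backward in time. Since $\log_+\|V\|=o(L)$, inequality (S1) gives $\mathcal C_V(f(k))\le N+CL\,n_V(f(k))$. Together with (S12) and (S15), this yields

$$n_V(f(k))\ge\frac cR\Big(k+\frac N{\sqrt R}\Big).$$

So the index reaches zero within $O(R\log R)<n_0$ cycles. Because $f$ is increasing, the sum of the terms $jf(k)$ exceeds $F(k)$ by at most $f(N-1)\max j\lesssim NL/R$.

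### 3. Individual levels

The two bounds show that, after $n_0$ cycles, w.o.p.,

$$\max_k|S_W(k)-F(k)|\lesssim NL/\sqrt R .$$

Put $r=\lceil N/R^{1/4}\rceil$. Since levels increase with their index,

$$\frac{S_W(k)-S_W(k-r)}r\le\ell_k(W)\le\frac{S_W(k+r)-S_W(k)}r .$$

Moving the index by $O(r)$ changes $\ell_k^*$ by $O(L\sqrt{ar/N})=o(L)$. Using (S14), we conclude that

$$\ell_k(W)\ge\ell_k^*-o(L)\quad(k\ge r),\qquad\ell_k(W)\le\ell_k^*+o(L)\quad(k\le N-1-r). \tag{S17}$$

## F. The hardest directions and the proof of Theorem 2

Volume estimates do not yet control the last $r$ levels. We remove them in a bounded number of rounds.

**Lemma 7.** *Let $W\ge0$, on $\mathbb H$ or on $\mathbb R^N$, have at most $k$ levels above $\ell$. Let the columns of $Y$ be orthonormal eigenvectors for its $k$ highest levels. Let $T$ be a matrix with $k$ rows such that $\|T\|\le e^\beta$ and $|\det TY|\ge e^{-k\beta}$. Then $W+e^{-\ell}T^TT$ has at most $2k/R$ levels above $\ell+o(L)$.*

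*Proof.* The bounds on the norm and the determinant imply that at most $2k/R$ singular values of $TY$ lie below $e^{-R\beta}$. Consider vectors $x=x'+Yy$, where $Y^Tx'=0$ and $y$ lies in the span of the remaining right singular vectors. They form a subspace of codimension at most $2k/R$.

On this subspace, $|y|\le e^{R\beta}(|Tx|+e^\beta|x'|)$. Since $R\beta=o(L)$, we get $|x|^2\le e^{o(L)}(|x'|^2+|Tx|^2)$. Also $x^TWx\ge e^{-\ell}|x'|^2$. The min–max principle completes the proof. ∎

**The last directions in $\mathbb H$.** Suppose that $W$ has at most $k\le r$ levels above $\ell$, where $\ell_N^*\le\ell\le\ell_N^*+o(L)$. By (S17), this holds initially with $k=r$.

Append $\rho$ snapshots with transition matrix $Q$. Then append $t'=\lceil L/(R^{1/8}h)\rceil$ snapshots, with transition matrix $\Phi$ and Gramian $V$. By Lemmas 2 and 3, w.o.p. $\mathcal C_V(\ell_N^*/2)\ge cNt'h$. So (S1) gives

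$$n_V(\ell_N^*/2)\ge cN/R^{1/8}\ge r .$$

Conjugation by $\Phi^{\pm1}$ or $Q^{\pm1}$ moves levels by only $o(L)$. Hence $\Phi^{-1}V\Phi^{-T}\ge e^{-\ell}UU^T$ for some $U$ with $k$ orthonormal columns in $\mathbb H$, independent of $Q$. The new Gramian is then at least

$$\Phi Q\,(W+e^{-\ell}T^TT)\,Q^T\Phi^T,\qquad T=U^TQ^{-T}. \tag{S18}$$

By Lemmas 5 and 7, w.o.p. it has at most $2k/R$ levels above $\ell+o(L)$. After $\lceil16/\epsilon\rceil$ such rounds, no level on $\mathbb H$ exceeds $\ell_N^*+o(L)$.

**The remaining direction.** We now return to $\mathbb R^N$. By interlacing, the full Gramian has at most one level above $\ell=\ell_N^*+o(L)$. Let $y$ be a unit eigenvector for its highest level. Append $\rho$ snapshots, and then one further snapshot $A$.

Put $u=N^2\int_0^{N^{-2}}e^{-sA}\mathbf e_1\,ds$ and $U=u/|u|$. Then $|u-\mathbf e_1|\le1/N$. By the Cauchy–Schwarz inequality, the matrix $X$ of the last snapshot satisfies $X\ge N^{-2}uu^T\ge e^{-\ell}UU^T$.

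A permutation $\sigma$ that sends node $1$ to a coordinate of $y$ of largest modulus gives $|y^T\sigma U|\ge1/N$. So Lemmas 5 and 7 apply to (S18) with $k=1$ and $\Phi=e^{hA}$. W.o.p., all $N$ levels are now at most $\ell_N^*+o(L)$.

**All long horizons.** Fix the final time and extend the i.i.d. sequence into the infinite past. Let $W_{(M)}$ be the full Gramian of the last $M$ snapshots. It has the law of $W_M$, and it increases with $M$.

By Hoeffding's inequality, w.o.p., for every $m$ the last $m$ shifts sum to at most $\frac34m\bar\lambda+\log^2N$. Since $\Delta_m\ge0$, summing a geometric series gives

$$\|W_{(\infty)}-W_{(M)}\|\le\exp\big(-\tfrac32|\bar\lambda|Mh+o(L)\big)\qquad\text{for all }M\ge0. \tag{S19}$$

The upper bounds on levels proved above pass to $W_{(\infty)}$ by monotonicity and interlacing. They give $\ell_k\le\ell_k^*+o(L)$ for all $k$, because $\ell_k^*=\ell_N^*-o(L)$ when $k\ge N-r$.

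The lower bounds in (S17) pass to $W_{(\infty)}$ by interlacing and (S19), since the $n_0$ cycles last at least $L\log^2N$. For $k\le r$ we have $\ell_k^*=o(L)$, and the lower bound follows from (S19) with $M=0$. Thus (8) holds for $W_{(\infty)}$.

If $Mh\ge\ell_N^*/|\bar\lambda|$, the error in (S19) is at most $\exp(-\frac32\ell_N^*+o(L))$. This is negligible against the smallest eigenvalue of $W_{(\infty)}$, which proves (8).

**The root mean square.** Put $M_0=\lceil\ell_N^*/(|\bar\lambda|h)\rceil$. Call a run of $M_0$ snapshots *good* if its own Gramian satisfies (8). In a two-sided i.i.d. sequence, let $I_m$ be the least $i\ge0$ for which the run ending at $m-iM_0$ is good. The sequence $(I_m)$ is stationary and ergodic. Each $I_m$ is geometric, with $\mathbb EI_m^2=N^{-\omega(1)}$.

By the Borel–Cantelli lemma, almost surely this run lies at positive times for all large $m$. For such $m$,

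$$\log_+2\overline E_m\le(1+o(1))\ell_N^*+2aM_0h\,I_m .$$

The ergodic theorem gives $\mathcal E\le(1+o(1))\ell_N^*$. Since $\mathcal D=\mathcal D_N$ almost surely, this matches (6) when $\theta=1$. ∎

## G. Erdős–Rényi snapshots and short horizons

*Proof of the Corollary.* Take $K=\log^2N$. The standard exploration argument shows that a given node lies in a component of size $s\in[K,N/K]$ with probability at most $e^{-cs}$. So, w.o.p., no such component exists and all degrees are at most $K$.

Conditioned on this event, the graphs satisfy (H2) and (H3), with $\theta$ the relative size of the giant component and expected degree $\bar k+o(1)$. The conditioned and unconditioned sequences can be coupled to agree, w.o.p., on the last $N^3$ snapshots. Earlier snapshots are negligible by (S19), whose proof uses only (H1). Theorem 2 now gives (9). ∎

*Short horizons.* Suppose that $Mh\le L^2/(2\ell_N^*)$, and put $j=\lfloor(N-1)/(pM)\rfloor$. By the bound on the shifts used for (S19), w.o.p. every transition matrix to the final time has norm at most $e^{o(L)}$. Lemma 1, with $\zeta$ as in (5), and Weyl's inequalities give

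$$\eta_N(W_M)\le\eta_{pjM+1}(W_M)\le e^{o(L)}\zeta^{-2j}.$$

Therefore $\log\overline E\ge(1-o(1))j\Lambda-o(L)\ge(2-o(1))\ell_N^*$, as stated in Sec. V. ∎
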